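\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tD}{\mathsf{D}}

\title{Robust Downward Reasoning with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under robust downward reasoning, a player above level 1 may best respond to any, possibly correlated, conjecture over play at lower positive levels. A rationalizable action is excluded if no level-0 anchor makes it available above level 1. Liu and Ziegler showed that the smallest two-player game with an excluded action has nine actions. We find all action-set sizes $(n_1,\dots,n_N)$ that permit exclusion in finite $N$-player games. In ring games, exclusion is possible if and only if every player has at least four actions and every arc between two distinct four-action players contains a player with at least six. The minimum total is $5N-1$. With unrestricted payoffs, $N\geq3$, and at least two actions per player, the answer depends on the anchor. If the players share one profile of level-0 mixed actions, every size except $2\times2\times2$ permits exclusion. If each player may hold any conjecture about level-0 play, the exact condition is $\sum_i\min\{n_i,4\}\geq2N+4$. The bound for rings comes from counting pairs of actions that reasoning cannot bring together.
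\end{abstract}
\noindent\textit{Keywords:} rationalizability, downward reasoning, ring games, best-reply sets, simplicial complexes.\\
\textit{JEL classification:} C72, D83.

\section{Introduction}

In this paper, we ask how the number of players affects the size of a game that separates robust downward reasoning from rationalizability. We use the solution concept of \citet{LZb}. An anchor describes level-0 play, and level-1 players best respond to it. Players at higher levels may hold any conjecture over the actions available at lower positive levels. A rationalizable action is \emph{excluded} if it is unavailable above level 1 whichever anchor is chosen. For two players, \citet{LZb} show that exclusion takes at least four actions on each side and nine in all, and that a $5\times4$ game suffices. We determine the possible sizes for every number $N$ of players.

Our main result concerns ring games, in which a player's payoff depends only on her own action and that of her predecessor on a cycle. Every two-player game is such a game. We show that exclusion is possible exactly when every player has at least four actions and every arc between two distinct four-action players contains a player with at least six. The minimum total is therefore $5N-1$, which is nine when $N=2$. The order of the players matters. The sizes $(4,5,5,5)$ and $(4,6,4,6)$ permit exclusion, but $(4,4,6,6)$ does not. Nor does $(4,5,4,n)$, however large $n$ is.

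We also settle the question when payoffs may depend on all actions. With three or more players, one must then say whether two players agree about the level-0 play of a third. If the anchor is a common profile of mixed actions, the two-player bounds fail. Seven actions suffice with three players, and two actions each suffice with four. If each player may have her own conjecture about level-0 play, the minimum total is $2N+4$ for $N\geq3$. Table~\ref{tab:min} collects the minima.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
 & $N=2$ & $N=3$ & $N\geq4$\\
\midrule
Ring games & 9 & 14 & $5N-1$\\
All games, common anchors & 9 & 7 & $2N$\\
All games, subjective anchors & 9 & 10 & $2N+4$\\
\bottomrule
\end{tabular}
\caption{The least total number of actions that permits exclusion, when every player has at least two. The column $N=2$ is due to \citet{LZb}.}
\label{tab:min}
\end{table}

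Level-based models go back to \citet{SW}, \citet{Nagel}, and \citet{CHC}, and downward reasoning to \citet{LZa}. \citet{BFK25} exhibit rationalizable actions that no anchor produces above level 1 when each level responds only to the preceding one. Their example has two players, as does that of \citet{LZb}. \citet{Kneeland} uses ring games to identify orders of rationality in the laboratory, and \citet{CGRZ} extend her design. Our first theorem says how large a ring game must be if a single rationalizable choice is to rule out all levels above 1 without any assumption on the anchor. We know of no earlier bounds on exclusion with more than two players.

The proofs use the simplicial complex of simultaneous best replies introduced for this problem by \citet{LZb}. We take two of its properties from their paper, and we adapt the planar argument in their Lemma~3. The new step is to count the pairs of a player's actions that reasoning cannot bring together. A four-action player requires two such pairs from her predecessor. A five-action player can pass two pairs on, but cannot turn one pair into two. That takes six actions. A ring with just one four-action player escapes this argument, because her level-1 set cannot be chosen twice. Our construction with $5N-1$ actions exploits this.

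\section{Solution concepts and the bounds}

Consider a finite static game with $N\geq2$ players, action sets $A_i$, and payoff functions $u_i$. Its \emph{format} is $(n_1,\dots,n_N)$, where $n_i=|A_i|$. For a product $S=\prod_jS_j$, write $S_{-i}=\prod_{j\ne i}S_j$. A conjecture of player $i$ is any $\mu\in\Delta(A_{-i})$, and $r_i(\mu)$ is the set of best replies to it. A set $T\subseteq A_{-i}$ \emph{justifies} the actions in
\[
\rho_i(T)=\bigcup_{\mu\in\Delta(T)}r_i(\mu),
\]
where $\rho_i(\varnothing)=\varnothing$. With $R_i^0=A_i$ and $R_i^{k+1}=\rho_i(R_{-i}^k)$, the (correlated) rationalizable actions are those in $R_i^\infty=\bigcap_kR_i^k$. If every action of every player is a best reply to some conjecture, all actions are rationalizable.

A \emph{subjective anchor} is a profile $(\mu_i)$ of conjectures about level-0 play. It is a \emph{common anchor} if there are mixed actions $\sigma_j\in\Delta(A_j)$ with $\mu_i=\bigotimes_{j\ne i}\sigma_j$ for every $i$. An anchor induces the level-1 product $E=\prod_iE_i$, where $E_i=r_i(\mu_i)$. Fix one of the two classes of anchors, and let $\mathcal E$ be the family of products that it induces. As in \citet{LZb}, put
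\[
\tau_i^1(E)=E_i
\quad\text{and}\quad
\tau_i^{k+1}(E)=\tau_i^k(E)\cup\rho_i(\tau_{-i}^k(E)).
\]
The actions available at level $k+1$ are those in $\rho_i(\tau_{-i}^k(E))$. A nonempty product $C$ is closed under rational behavior (CURB) if $\rho_i(C_{-i})\subseteq C_i$ for all $i$ \citep{BW}. The sets $\tau^k(E)$ increase to the smallest CURB product containing $E$, denoted $\tau^\infty(E)$. Thus
\[
\RP_i=\bigcup_{E\in\mathcal E}\rho_i(\tau_{-i}^\infty(E))
\]
collects the actions that some anchor makes available above level 1. An action is \emph{excluded} if it lies in $R_i^\infty\setminus\RP_i$.

In a \emph{ring game}, players are indexed modulo $N$, and $u_i$ depends only on $a_i$ and $a_{i-1}$. We then regard conjectures as elements of $\Delta(A_{i-1})$ and apply $\rho_i$ to subsets of $A_{i-1}$. Each level-0 mixed action affects exactly one level-1 set, so the two classes of anchors give the same family $\mathcal E$. Two distinct players divide the other players into two \emph{arcs}, either of which may be empty.

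\begin{theorem}\label{thm:ring}
Let $N\geq2$. There is a ring game of format $(n_1,\dots,n_N)$ with an excluded action if and only if
\begin{enumerate}
\item[(i)] $n_i\geq4$ for every $i$, and
\item[(ii)] whenever $i\ne j$ and $n_i=n_j=4$, each of the two arcs between $i$ and $j$ contains a player with at least six actions.
\end{enumerate}
In each such format, the game can be chosen so that all actions are rationalizable and every player has an excluded action.
\end{theorem}

If at least two players have four actions, condition (ii) requires at least as many players with six or more, so the total is at least $5N$. Hence the minimum total is $5N-1$, and only the rotations of $(4,5,\dots,5)$ attain it.

\begin{theorem}\label{thm:general}
Let $N\geq3$ and $n_i\geq2$ for every $i$, and allow arbitrary payoffs.
\begin{enumerate}
\item[(a)] Under common anchors, some game of format $(n_1,\dots,n_N)$ has an excluded action if and only if the format is not $(2,2,2)$.
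\item[(b)] Under subjective anchors, some game of format $(n_1,\dots,n_N)$ has an excluded action if and only if
\[
\sum_{i=1}^N\min\{n_i,4\}\geq2N+4.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:games} constructs the games, and Section~\ref{sec:lower} rules out the other formats.

\section{Games that attain the bounds}\label{sec:games}

We call an element of $A_{-i}$, or of $A_{i-1}$ in a ring game, a \emph{column} of player $i$. An action \emph{needs} a set of columns if every conjecture to which it is a best reply gives positive probability to each of them. Two actions of a player \emph{conflict} if they are never best replies to the same conjecture. In particular, two actions conflict if some mixture of them is strictly dominated.\footnote{\citet{Weinstein} proves the converse, which we do not use.}

Two operations enlarge an example. We may add a copy of an action that all payoff functions treat like the original. The copy belongs to a best-reply set exactly when the original does, so the status of every action is unchanged, and a ring game remains a ring game. For Theorem~\ref{thm:general}, we may also add a player who has constant payoffs and affects no one else. It therefore suffices to treat minimal formats.\footnote{The resulting ties are inessential. In every sufficiently nearby game, compactness implies that each level-1 product lies in an original one and that each set $\rho_i(T)$ lies in the original one. Hence $\RP_i$ can only shrink. In our examples, each action is optimal on an open set of conjectures, so a player's actions $z$ are best replies to pairwise distinct conjectures $\mu_z$. Adding $\eta(2\mu_z(t)-\|\mu_z\|_2^2)$ to the payoff of $z$ in column $t$, for small $\eta>0$, makes $z$ the unique best reply to $\mu_z$. Thus exclusion holds on a nonempty open set of games (of ring games, for Theorem~\ref{thm:ring}) in each format that permits it.}

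\subsection{Payoffs with four and five actions}

\begin{lemma}\label{lem:four}
Let $Q$ and $Q'$ be distinct two-element sets of columns. There are payoffs for four actions $p,q,x,y$ such that each action is the unique best reply to some conjecture, $x$ needs $Q$, $y$ needs $Q'$, and $x$ conflicts with $y$. Action $x$ still needs $Q$ if $y$ is deleted.
\end{lemma}

\begin{proof}
Divide the columns into two classes so that each of $Q$ and $Q'$ meets both classes. Let $p$ pay 3 on the first class and 0 on the second, and let $q$ do the reverse. Let $x$ pay 2 on $Q$ and $-2$ elsewhere, and define $y$ in the same way from $Q'$. Then $p$ and $q$ are unique best replies to single columns, and $x$ and $y$ to the uniform conjectures on $Q$ and $Q'$.

Suppose that $x$ does at least as well as $p$ and $q$ against $\mu$. The payoffs of $p$ and $q$ sum to 3, so $4\mu(Q)-2\geq3/2$ and $\mu(Q)\geq7/8$. Since $x$ pays at most 2, no column has probability above $2/3$. Each column of $Q$ therefore has probability at least $7/8-2/3>1/8$. One of them lies outside $Q'$, so $\mu(Q')<7/8$. The same calculation for $y$ shows that $y$ needs $Q'$ and is not a best reply to $\mu$.
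\end{proof}

For ring games, we use two further payoff tables. Primes mark the actions of the predecessor, and the last column applies to all her remaining actions.
\[
\begin{array}{c@{\quad}rrr}
\toprule
\tS&x'&y'&\text{other}\\
\midrule
p&10&0&2\\
q&7&7&1\\
x&9&4&0\\
y&4&9&0\\
w&0&10&1\\
\bottomrule
\end{array}
\qquad\qquad
\begin{array}{c@{\quad}rrrr}
\toprule
\tD&x'&y'&w'&\text{other}\\
\midrule
p&8&0&0&0\\
q&0&8&8&8\\
x&5&5&-6&-1\\
y&5&0&5&-2\\
w&6&-6&6&-1\\
\bottomrule
\end{array}
\]

\begin{lemma}\label{lem:five}
In both tables, each action is the unique best reply to some conjecture, $x$ conflicts with $y$ and with $w$, and both $x$ and $y$ need $\{x',y'\}$. Action $w$ needs $\{y'\}$ in $\tS$ and needs $\{x',w'\}$ in $\tD$.
\end{lemma}

\begin{proof}
In $\tS$, the actions $p,x,q,y,w$ are the unique best replies to the mixtures of $x'$ and $y'$ that give $y'$ probability $0,\frac13,\frac12,\frac23,1$, respectively. Action $q$ strictly dominates both $\frac12x+\frac12y$ and $\frac23x+\frac13w$. When $y'$ has probability zero, $p$ is the only best reply. When $x'$ has probability zero, $w$ is strictly better than $x$ and $y$.

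In $\tD$, the actions $p,q,x,y,w$ are the unique best replies to the conjectures
\[
(1,0,0),\quad(0,1,0),\quad(\tfrac12,\tfrac12,0),\quad
(\tfrac12,\tfrac16,\tfrac13),\quad(\tfrac12,0,\tfrac12)
\]
on $(x',y',w')$. At the fourth, $y$ pays $25/6$ and every other action pays at most 4. The mixture $\frac23p+\frac13q$ strictly dominates $\frac12x+\frac12y$, and $\frac34p+\frac14q$ strictly dominates $\frac12x+\frac12w$. Without $x'$, only $q$ is optimal. Without $y'$, action $p$ is strictly better than $x$, and $w$ is strictly better than $y$. Without $w'$, action $p$ is strictly better than $w$.
\end{proof}

A player is of type $\tS$ or $\tD$ if she has the corresponding table. She is of type $\tF$ if she has the payoffs of Lemma~\ref{lem:four} with $Q=\{x',y'\}$ and $Q'=\{x',w'\}$. Type $\tS^+$ is obtained from $\tS$ by renaming $w$ as $h$ and adding a new row $w$ equal to row $y$. In every type, $x$ conflicts with $y$, and with $w$ when that action is present. The following table lists what the three actions need.
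\[
\begin{array}{ccccc}
\toprule
\text{Type}&\text{Actions}&x&y&w\\
\midrule
\tF&4&\{x',y'\}&\{x',w'\}&\\
\tS&5&\{x',y'\}&\{x',y'\}&\{y'\}\\
\tD&5&\{x',y'\}&\{x',y'\}&\{x',w'\}\\
\tS^+&6&\{x',y'\}&\{x',y'\}&\{x',y'\}\\
\bottomrule
\end{array}
\]

\subsection{Ring games}

\begin{proposition}\label{prop:ring}
Every format satisfying (i) and (ii) has a ring game in which all actions are rationalizable and every player has an excluded action.
\end{proposition}

\begin{proof}
We assign one of the four types to each player, so all actions are rationalizable. Given $E\in\mathcal E$, we then find sets $Z_i\subseteq A_i$ containing $x$ such that, with
\[
C_i=E_i\cup(A_i\setminus Z_i),
\]
no action of $Z_i$ is justified by $C_{i-1}$. This makes $\prod_iC_i$ a CURB product containing $E$, so $x\notin\rho_i(\tau_{i-1}^\infty(E))$. As $E$ is arbitrary, each player's action $x$ is excluded. Note that $C_i$ cannot contain two conflicting members of $Z_i$, because both would lie in $E_i$.

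Suppose first that the number of four-action players is not one. If it is zero, give every player type $\tS$. Otherwise, give the four-action players type $\tF$. On each arc between consecutive four-action players, choose one player with at least six actions and give her type $\tS^+$. Give type $\tS$ to the players before her on the arc, and type $\tD$ to those after her. Put $Z_i=\{x,y\}$ for types $\tF$ and $\tS$, and $Z_i=\{x,y,w\}$ for types $\tD$ and $\tS^+$. No $C_i$ contains $\{x,y\}$. This rules out every action of every $Z_i$, except $y$ of type $\tF$ and $w$ of type $\tD$. These two need $\{x',w'\}$. In both cases the predecessor has type $\tD$ or $\tS^+$, so $C_{i-1}$ does not contain that pair either.

Now suppose that exactly one player, say player $N$, has four actions. Give type $\tS$ to player 1, type $\tD$ to players $2,\dots,N-1$, and type $\tF$ to player $N$. This game has $5N-1$ actions. There are two cases.

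If $y\in E_N$, then $x\notin E_N$. Put $Z_N=\{x\}$, and $Z_i=\{x,y\}$ for $i<N$. No $C_i$ contains $\{x,y\}$, and every action of every $Z_i$ needs this pair from the predecessor.

If $y\notin E_N$, put $Z_N=\{x,y\}$, and $Z_i=\{x,y,w\}$ for $i<N$. No $C_i$ contains $\{x,y\}$ or $\{x,w\}$. Every action of every $Z_i$ needs one of these pairs, except action $w$ of player 1. That action needs action $y$ of player $N$, which is not in $C_N$.

Finally, add copies of actions to reach the given format.
\end{proof}

\subsection{Games with unrestricted payoffs}

A player has \emph{target payoffs} if she has an action $0$ that always pays zero, and each of her other actions has a target. A target prescribes actions for some opponents. The action pays 1 if its target is met and $-2$ otherwise, so it can be optimal only if the target has probability at least $2/3$. In our examples, the targets of one player are mutually exclusive and do not cover all columns. Hence her nonzero actions conflict with one another, and each of her actions is the unique best reply to some column.

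Under a common anchor, there is a further restriction. If two targets prescribe different actions to the same player, the corresponding actions cannot both be at level 1, even if they belong to different players. Indeed, one level-0 mixed action would have to give probability at least $2/3$ to each of two actions.

\begin{proposition}\label{prop:common}
Under common anchors, the formats $(3,2,2)$ and $(2,2,2,2)$ permit exclusion.
\end{proposition}

\begin{proof}
Let $A_1=\{0,x,y\}$, $A_2=\{0,b\}$, and $A_3=\{0,c\}$, with targets
\[
x:(\,\cdot\,,b,c),\qquad y:(\,\cdot\,,0,c),\qquad
b:(x,\,\cdot\,,0),\qquad c:(y,0,\,\cdot\,).
\]
All actions are rationalizable. Any two of these targets disagree about some player, except those of $y$ and $c$. Every level-1 product is therefore contained in
\[
\{0,x\}\times\{0,b\}\times\{0\}
\quad\text{or}\quad
\{0,y\}\times\{0\}\times\{0,c\}.
\]
The first product is CURB because each of $y$ and $c$ appears in the other's target. The second is CURB because the same holds for $x$ and $b$. Neither contains both $b$ and $c$, so $x$ is excluded.

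For four players, let $A_i=\{0,1\}$ and take indices modulo 4. Give action 1 of player $i$ the target $(a_{i+1},a_{i+2},a_{i+3})=(1,1,0)$. This target disagrees about player $i+3$ with the targets of players $i+1$ and $i+2$. Thus any two targets disagree, and at most one player has action 1 at level 1. Each target calls for two such players. Hence $\RP_i=\{0\}$ for all $i$, although all actions are rationalizable.
\end{proof}

\begin{proposition}\label{prop:subjective}
Under subjective anchors, the formats $(4,4,2)$, $(4,3,3)$, and $(3,3,3,3)$ permit exclusion.
\end{proposition}

\begin{proof}
In each of the following games, every action is a best reply to some conjecture and is thus rationalizable.

For $(4,4,2)$, let player 3 have actions $0,1$ and constant payoffs. Give players 1 and 2 the payoffs of Lemma~\ref{lem:four} with $Q=\{(x,0),(y,0)\}$ and $Q'=\{(x,1),(y,1)\}$. Here the first coordinate is the action of the other four-action player. Justifying either $x$ or $y$ requires both $x$ and $y$ of that player. No level-1 set contains both, so by induction neither is available above level 1.

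For $(4,3,3)$, let $A_2=A_3=\{0,l,r\}$. Give player 1 the payoffs of Lemma~\ref{lem:four} with $Q=\{(l,l),(r,r)\}$ and $Q'=\{(l,r),(r,l)\}$. Justifying $x$ or $y$ then requires both $l$ and $r$ of both opponents. Players 2 and 3 have target payoffs. The target of $l$ is that player 1 chooses $x$ and the remaining player chooses $l$. The target of $r$ is that they choose $y$ and $r$. Fix $E$ and suppose that $y\notin E_1$. According as $r\notin E_2$, $r\notin E_3$, or $r\in E_2\cap E_3$, the product $E$ lies in
\begin{gather*}
\{p,q,x\}\times\{0,l\}\times A_3,\qquad
\{p,q,x\}\times A_2\times\{0,l\},\\
\text{or}\quad\{p,q,x\}\times\{0,r\}\times\{0,r\}.
\end{gather*}
Each of these is CURB and justifies neither $x$ nor $y$. If $y\in E_1$, then $x\notin E_1$, and we interchange $x$ with $y$ and $l$ with $r$. Thus $x$ and $y$ are excluded.

For $(3,3,3,3)$, give players 1, 2, and 3 actions $0,l,r$ and target payoffs. The target of $l$ is that the other two of them choose $l$, and likewise for $r$. Each of their level-1 sets omits $l$ or $r$, so two of them omit the same action. Neither of these two players can obtain that action before the other does, so neither ever obtains it. Give player 4 the actions $p,q,x$ of Lemma~\ref{lem:four} with $Q=\{(l,l,l),(r,r,r)\}$. Then $x$ is excluded.
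\end{proof}

Adding copies and players to the games of Proposition~\ref{prop:common} gives every format in Theorem~\ref{thm:general}(a). The inequality in Theorem~\ref{thm:general}(b) holds exactly when two players have at least four actions, or one has at least four and two others at least three, or four players have at least three. Since $N\geq3$, Proposition~\ref{prop:subjective} covers these three cases.

\section{Why the other formats fail}\label{sec:lower}

As in the two-player case, it is enough to study games in which all actions are rationalizable. Since $\rho_i(R_{-i}^\infty)=R_i^\infty$, deleting the other actions changes no best-reply set at a conjecture on $R_{-i}^\infty$. An anchor of the restricted game is an anchor of the same class in the original game, and it generates the same sets $\tau^k$. An excluded action therefore remains excluded. Conditions (i) and (ii) are preserved when entries of a format increase, so it suffices to prove them for the restricted ring game. For Theorem~\ref{thm:general}, we allow for players who are left with a single action.

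From now on, $\rho_i(A_{-i})=A_i$ for every $i$. If $\tau^\infty(E)=\prod_iA_i$ for some $E$, no action is excluded.

\subsection{Best-reply complexes}

Let $P_i(z)$ be the closed convex set of conjectures to which $z$ is a best reply. The complex $K_i$ consists of all subsets of the sets $r_i(\mu)$, and its members are called faces. Its graph has vertex set $A_i$ and joins two actions when they do not conflict. A leaf is a vertex with exactly one neighbor.

\begin{lemma}[{\citealp[Lemmas 1 and 2]{LZb}}]\label{lem:LZ}
Suppose that every action of player $i$ is a best reply to some conjecture. Then $K_i$ is connected and has Euler characteristic one, and every leaf is a best reply to a single column.\footnote{The cited lemmas are stated for two-player games in which all actions are rationalizable. They apply here if the columns are viewed as the actions of one opponent with constant payoffs.}
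\end{lemma}

In particular, $A_i\in K_i$ if $n_i\leq2$. If $n_i=3$, then either $A_i\in K_i$ or $K_i$ is a path. We also use an elementary \emph{covering principle}. If finitely many closed sets cover a connected set $Y$, the intersection graph of their nonempty intersections with $Y$ is connected. Otherwise, $Y$ would split into two disjoint nonempty relatively closed sets.

\subsection{A count of missing pairs}

A \emph{missing pair} of a family of subsets of a set $T$ is a two-element subset of $T$ that does not belong to the family. The next lemma extends the obstruction in \citet[Lemma 3]{LZb} to any number of actions.

\begin{lemma}\label{lem:count}
Let $\mathcal S$ be a family of sets of columns of player $i$ that contains all singletons. Let $X$ be the set of actions justified by no member of $\mathcal S$, and suppose that $X\ne\varnothing$.
\begin{enumerate}
\item[(a)] At least two actions lie outside $X$.
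\item[(b)] If exactly two do, then $\mathcal S$ has at least as many missing pairs as the subgraph of $K_i$ induced by $X$ has connected components.
\end{enumerate}
\end{lemma}

\begin{proof}
All best replies to single columns lie outside $X$. If there were just one such action, it would be strictly dominant, and the actions in $X$ would not be rationalizable. This proves (a).

For (b), write $A_i\setminus X=\{p,q\}$ and $g(\mu)=\max\{u_i(p,\mu),u_i(q,\mu)\}$. For $x\in X$, the set
\[
D_x=\{\mu:u_i(x,\mu)\geq g(\mu)\}
\]
is convex and contains $P_i(x)$. At each of its points, some action of $X$ is optimal. This has two consequences. First, no conjecture in $D_x$ is supported on a member of $\mathcal S$. Second, by the covering principle, every action of $X$ that is optimal somewhere in $D_x$ lies in the component of $x$. Hence
\begin{equation}\label{eq:disjoint}
D_x\cap D_y=\varnothing\quad\text{if $x$ and $y$ lie in different components of $X$.}
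\end{equation}

We next associate a missing pair with each $x\in X$, using the planar argument of \citet{LZb}. Consider the points
\[
\bigl(u_i(x,t)-u_i(p,t),\ u_i(x,t)-u_i(q,t)\bigr)\in\mathbb R^2,
\]
one for each column $t$. Their convex hull contains a nonnegative point, because $D_x\ne\varnothing$. Increase both coordinates at the same rate for as long as the point stays in the hull. The final point is nonnegative and lies on the boundary, so it is a convex combination of at most two of the original points. Thus $D_x$ contains a conjecture whose support $Q_x$ has at most two elements. Since $Q_x\notin\mathcal S$, it is a missing pair.

On the segment $\Delta(Q_x)$, the function $u_i(x,\cdot)-g$ is negative at both ends and nonnegative somewhere. So $g$ is not affine on the segment, and the payoffs of $p$ and $q$ cross at a single interior point $\nu(Q_x)$. The function is affine on either side of this point, and hence nonnegative at it. Therefore $\nu(Q_x)\in D_x$.

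The point $\nu(Q_x)$ depends on $x$ only through $Q_x$. By \eqref{eq:disjoint}, actions in different components give different missing pairs.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:ring}}

Fix a ring game with an excluded action. If $\tau_i^\infty(E)=A_i$ for one player, the same holds for her successor and then for every player. Hence $\tau_i^\infty(E)\ne A_i$ for all $i$ and $E$.

We record what the level-1 sets of $k$ consecutive players can produce. Put $K_i^1=K_i$ and
\[
K_i^{k+1}=\bigl\{B\subseteq A_i:\ B\subseteq F\cup\rho_i(S)
\text{ for some }F\in K_i\text{ and }S\in K_{i-1}^k\bigr\}.
\]
Each $K_i^k$ contains $K_i$. A member of $K_i^k$ is built from one face for each of the players $i-k+1,\dots,i$. When $k\leq N$, these players are distinct, so a single anchor places all these faces inside their level-1 sets. The member is then contained in $\tau_i^k(E)$. Thus $A_i\notin K_i^k$ for $k\leq N$, which gives
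\begin{equation}\label{eq:nonface}
A_i\setminus\rho_i(S)\notin K_i
\quad\text{for all }S\in K_{i-1}^k\text{ and }1\leq k\leq N-1.
\end{equation}
Let $m_i^k$ be the number of missing pairs of $K_i^k$.

\begin{lemma}\label{lem:demand}
Every player has at least four actions. If $n_i=4$, then $m_{i-1}^{N-1}\geq2$.
\end{lemma}

\begin{proof}
Let $Y$ be the union of the simplexes $\Delta(S)$ over the nonempty faces $S$ of $K_{i-1}$. It contains every degenerate conjecture and is connected by Lemma~\ref{lem:LZ}. Let $H$ be the intersection graph of the nonempty sets $P_i(z)\cap Y$. This is a connected subgraph of $K_i$. It contains all best replies to single columns, and hence all leaves of $K_i$. Since $A_i\notin K_i$, we have $n_i\geq2$, so no action is strictly dominant. Thus $H$ has at least two vertices.

The ends of any edge $\{p,q\}$ of $H$ are justified by one face of $K_{i-1}$. By \eqref{eq:nonface}, the set $A_i\setminus\{p,q\}$ is not a face. It therefore has at least two elements, and $n_i\geq4$.

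Let $n_i=4$. We have shown that the two actions outside any edge of $H$ conflict. In particular, $H$ has no two disjoint edges.

Suppose that $H$ has two vertices, $p$ and $q$. The other actions $x$ and $y$ conflict and are not leaves, so each is adjacent to both $p$ and $q$. The complex has four vertices and five edges. Its Euler characteristic is one, so $\{p,q,x\}$ and $\{p,q,y\}$ are both faces. By \eqref{eq:nonface}, no member of $K_{i-1}^{N-1}$ justifies $x$ or $y$. Lemma~\ref{lem:count}, with $\mathcal S=K_{i-1}^{N-1}$ and $X=\{x,y\}$, gives two missing pairs.

Suppose that $H$ has three vertices. It then has edges $\{h,l_1\}$ and $\{h,l_2\}$, and the fourth action conflicts with $l_2$ and with $l_1$. That action is a leaf of $K_i$ outside $H$, which is impossible.

Finally, suppose that $H$ has four vertices. A spanning tree of $H$ has no disjoint edges, so it is a star with center $h$ and ends $l_1,l_2,l_3$. The three ends conflict pairwise and are thus leaves of $K_i$. They are best replies to columns $b_1,b_2,b_3$, which must be distinct. The pair $\{b_1,b_2\}$ justifies $l_1$ and $l_2$, while $\{h,l_3\}$ is a face. By \eqref{eq:nonface}, this pair is missing from $K_{i-1}^{N-1}$. The same holds for $\{b_1,b_3\}$.
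\end{proof}

\begin{lemma}\label{lem:pass}
Suppose that $k\geq2$ and $m_i^k\geq2$. Then $n_i\geq5$. If $n_i=5$, then $m_{i-1}^{k-1}\geq2$.
\end{lemma}

\begin{proof}
Let $X$ be the set of actions justified by no member of $K_{i-1}^{k-1}$, and let $\{z,z'\}$ be a missing pair of $K_i^k$. Its members conflict because $K_i\subseteq K_i^k$. They also lie in $X$. Indeed, if $S\in K_{i-1}^{k-1}$ justified $z$, the pair would be contained in $\{z'\}\cup\rho_i(S)$.

Two missing pairs involve at least three actions, so $|X|\geq3$. Lemma~\ref{lem:count}(a) gives $n_i\geq5$. If $n_i=5$, then $X$ has exactly three actions, and at most one edge joins them. It thus has at least two components, and Lemma~\ref{lem:count}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Proposition~\ref{prop:ring} gives sufficiency, and Lemma~\ref{lem:demand} gives (i). For $N=2$, condition (ii) says that no $4\times4$ game has an excluded action, which is part of \citet[Theorem 1]{LZb}.

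Let $N\geq3$ and suppose that (ii) fails. There are then four-action players $i-d$ and $i$, with $1\leq d\leq N-1$, such that the players $i-d+1,\dots,i-1$ all have five actions. If $d=N-1$, the two players are neighbors, and interchanging their roles gives $d=1$. We may therefore assume that $d\leq N-2$.

Lemma~\ref{lem:demand} gives $m_{i-1}^{N-1}\geq2$. Applying Lemma~\ref{lem:pass} to the five-action players $i-1,\dots,i-d+1$ in turn gives $m_{i-d}^{N-d}\geq2$. Since $N-d\geq2$, one more application gives $n_{i-d}\geq5$, a contradiction.
\end{proof}

\begin{remark}
A ring of length one can be read as a symmetric two-player game in which both roles must receive the same level-0 mixed action. The least number of actions per role that permits exclusion is then four, in agreement with the formula $5N-1$. With at most three actions, either some anchor puts all actions at level 1, or the complex is a path. In the latter case, the graph $H$ above contains both leaves and hence every action, so each action is available at level 2. With four actions, take the row payoffs
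\[
\begin{array}{c|rrrr}
 &p&x&y&w\\ \hline
p&3&6&3&0\\
x&-1&5&-1&3\\
y&1&3&1&5\\
w&2&0&2&6
\end{array}
\]
The rows are the unique best replies to the mixtures of columns $x$ and $w$ with weight $0,\frac13,\frac23,1$ on $w$. Row $y$ strictly dominates $\frac12x+\frac12w$, so each level-1 set lies in $\{p,x,y\}$ or $\{p,y,w\}$. The first set justifies only $p$, and against the second, $w$ is strictly better than $x$. Both sets are thus closed under best replies, and $x$ is excluded.
\end{remark}

\subsection{The lower bounds in Theorem~\ref{thm:general}}

Sufficiency was shown in Section~\ref{sec:games}, so it remains to prove necessity.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Consider three players with at most two actions each. If one has a single action, the game is in effect a two-player game, and Theorem~\ref{thm:ring} applies. So let $A_i=\{0,1\}$ for all $i$. With two actions, a best reply to a conjecture is also a best reply to some column in its support. Every action is thus a best reply to a pure profile.

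Suppose that action $z$ of player 1 is excluded, and label the actions so that $z$ is a best reply to $(a_2,a_3)=(1,1)$. Let action 1 of player 2 be a best reply to $(a_1,a_3)=(\alpha,\gamma)$, and let action 1 of player 3 be a best reply to $(a_1,a_2)=(\alpha',\beta)$. Every such choice has $\alpha\ne\alpha'$, since otherwise the pure anchor $(\alpha,\beta,\gamma)$ would make $z$ available at level 2. It follows that 0 is the only best reply of player 2 when player 1 chooses $\alpha'$, and of player 3 when player 1 chooses $\alpha$.

We claim that
\begin{equation}\label{eq:binary}
E_1=A_1\quad\text{implies}\quad\tau_2^\infty(E)=\tau_3^\infty(E)=\{0\}.
\end{equation}
Both sets contain 0 by the preceding paragraph. If one also contained 1, two players would have all their actions in $\tau^\infty(E)$. Then so would the third, and $z$ would not be excluded.

Some common anchor has $E_1=A_1$, because each action of player 1 is a best reply to a pure profile and the set of product conjectures is connected. By \eqref{eq:binary}, the product $A_1\times\{0\}\times\{0\}$ is CURB. Hence $\beta=\gamma=1$.

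Now consider the anchors $(\alpha,\sigma_2,1)$ as $\sigma_2$ varies. Each has $1\in E_2$, so by \eqref{eq:binary} none makes player 1 indifferent. Since $z$ is optimal against $(1,1)$, continuity shows that it is optimal against $(0,1)$ as well. But the pure anchor $(\alpha',1,0)$ has $0\in E_2$ and $1\in E_3$. It makes $z$ available at level 2, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Give a player weight 0 if she has at most two actions, weight 1 if she has three, and weight 2 otherwise. If the inequality fails, the weights sum to at most three. This remains true after restricting to rationalizable actions.

Under subjective anchors, level-1 sets can be chosen independently across players. Call player $i$ \emph{free} if $A_i\in K_i$. Players of weight 0 are free, and a three-action player who is not free has a path as her complex.

Suppose that at most two players are not free. Choose $E_j=A_j$ for every free player. If at most one player remains, then $\tau^2(E)=\prod_iA_i$. If two players $i$ and $j$ remain, one of them, say $j$, has three actions. Write her path as $l,h,r$. By Lemma~\ref{lem:LZ}, the leaf $r$ is a best reply to a pure profile $a_{-j}$. Choose $E_j=\{l,h\}$ and $E_i\ni a_i$. Then $\tau_j^2(E)=A_j$ and $\tau_i^3(E)=A_i$. In either case, no action is excluded.

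Otherwise, exactly three players are not free. Each has three actions, and all other players have at most two. Every pure profile lies in some level-1 product, so every best reply to a single column is available at level 2. This covers all actions except possibly the middle action of a path.

For a player $i$ with a path, let $Y=\bigcup_{E\in\mathcal E}\Delta(E_{-i})$. Two columns that differ only in the action of one player $j$, along an edge of $K_j$, lie in a common set $E_{-i}$. As each $K_j$ is connected, so is $Y$. The best-reply regions of the two leaves of $K_i$ are disjoint, and both meet $Y$. By the covering principle, the region of the middle action meets $Y$ too. That action is therefore available at level 2, and no action is excluded.
\end{proof}

\end{document}
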